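# Existence results for relaxed quasimonotone equilibrium problems via measures of noncompactness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study relaxed $\mu$-quasimonotone equilibrium problems in Banach spaces under the assumptions of the existence theorem of Castellani and Giuli, with closedness understood in the norm topology. Let $\alpha$ be the Kuratowski measure of noncompactness and $S_t$ a suitable set of $t$-approximate solutions. On a weakly compact convex set $K$, we prove that an exact solution exists if $4\mu\,\alpha(S_t)\le qt$ for some $q<1$ and all $t>0$. Without this condition, $S_t$ is still nonempty for $t>4\mu\,\alpha(K)$. A coercive version follows. The condition is void if $\mu=0$ or $K$ is compact. In all other cases we show that solutions may fail to exist without it, and that the constant $4$ is optimal up to a universal factor. The existence results extend to relaxation terms satisfying a Dini condition.

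**Keywords** Equilibrium problems · Relaxed $\mu$-quasimonotonicity · Upper sign property · Measure of noncompactness · Coercivity conditions

**Mathematics Subject Classification** 90C47 · 49J40 · 47H08

## 1 Introduction

Minimization problems, variational inequalities and noncooperative games can all be written as

$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0\quad\text{for all } y\in K, \qquad \mathrm{EP}(f,K)$$

where $K$ is a convex subset of a Banach space $\mathbb X$ and $f:K\times K\to\mathbb R$. Following Blum and Oettli [7], this is called an equilibrium problem. Its solution set is denoted by $S(f,K)$.

In infinite dimensions, existence is usually obtained by intersecting weakly closed subsets of a weakly compact set. One either requires a weak-topology continuity property of $f$ in its first variable, as in [8], or uses generalized monotonicity to pass to the Minty inequality $f(y,\bar x)\le0$. Aussel and Hadjisavvas [3] carried out the second plan for quasimonotone operators, and Bianchi and Pini [6] did so for bifunctions. Bai and Hadjisavvas [4] allowed quasimonotonicity to fail by an amount $\mu\|x-y\|^2$. More general relaxation terms are considered in [1].

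Castellani and Giuli [9, Theorem 5] stated an existence theorem for coercive relaxed $\mu$-quasimonotone bifunctions on closed convex subsets of reflexive spaces. Its assumptions, recalled in Sect. 2, include the closedness of the sets

$$F_\mu(x)=\{y\in K: f(x,y)\le\mu\|x-y\|^2\}.$$

The case $\mu=0$ was later extended by Cotrina and García [10] through regularized bifunctions. Cotrina and Svensson [11] replaced generalized monotonicity by a finite intersection property, and Fakhar et al. [13] treated noncoercive problems. In these works the relevant sets are again closed for a topology which provides compactness.

For $\mu>0$ this is a real obstacle. The proof of [9, Theorem 5] uses [9, Corollary 2], where $F_\mu(x)$ must be *weakly* closed. With norm closedness the statement is false, unless the bounded closed subsets of $K$ are compact (Corollary 4). With weak closedness it is true, but for a variational inequality in an infinite-dimensional Hilbert space the operator must then vanish on the interior of $K$ (Remark 1).

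Our aim is an existence theorem that works for $\mu>0$ with norm closedness only. We keep the assumptions of [9] on $f$ and introduce sets $S_t$ of approximate solutions. If $f$ is convex and lower semicontinuous in its second variable and upper semicontinuous in its first, every $x\in S_t$ satisfies $f(x,y)\ge-t\|y-x\|$ for all $y\in K$. For weakly compact $K$, our main result (Theorem 2) gives

$$4\mu\,\alpha(S_t)\le qt\ \text{ for some } q<1 \text{ and all } t>0\quad\Longrightarrow\quad S(f,K)\ne\emptyset, \tag{1}$$

where $\alpha$ is the Kuratowski measure of noncompactness. The coercive version (Theorem 3) imposes this condition on one weakly compact truncation of $K$, and contains all the valid cases of [9, Theorem 5]. The condition in (1) does not presuppose that approximate solutions exist. Their existence for $t>4\mu\,\alpha(K)$ is a consequence (Corollary 1). In a Hilbert space, if $T+\mu I$ is monotone, estimates of this kind can be obtained by regularizing $T$. That method is not available here, because quasimonotonicity is not preserved by sums.

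Several ideas come from earlier work. Shrinking convex sets until their measure of noncompactness vanishes is the method of Darbo [12]. Furi and Vignoli [15] measured the noncompactness of approximate solution sets in the study of well-posedness, and Horvath [17] used $\alpha$ in intersection theorems. Corollary 1 is an analogue of Goebel's minimal displacement estimate [16]. Our counterexamples are built from a theorem of Lin and Sternfeld [19].

Section 2 collects the preliminaries. Section 3 defines the approximate solutions and proves the localization theorem on which the paper rests. Section 4 contains the existence results, first for weakly compact and then for unbounded sets. Section 5 discusses sharpness and ends with a comparison with the literature.

### 1.1 Notation

The space $\mathbb X$ is a real Banach space with dual $\mathbb X^*$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Topological terms refer to the norm unless we say otherwise. The set $K\subseteq\mathbb X$ is nonempty, closed and convex, and $f$ is an equilibrium bifunction, that is, $f(x,x)=0$ for all $x\in K$. We write $a^+=\max\{a,0\}$ and

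$$\operatorname{lev}(f,x)=\{y\in K:f(x,y)\le0\}.$$

## 2 Preliminaries: noncompactness and relaxed monotonicity

### 2.1 Two intersection principles

For a bounded set $A$, the number $\alpha(A)$ is the infimum of all $d>0$ such that $A$ is covered by finitely many sets of diameter at most $d$. It vanishes exactly when $A$ is relatively compact. If $C$ is compact, then $\alpha(C+B(0,r))\le2r$. The following lemma goes back to Kuratowski [18]; see also [17].

**Lemma 1** *Let $\mathcal A$ be a family of nonempty bounded closed subsets of $\mathbb X$, directed downwards by inclusion, with $\inf_{A\in\mathcal A}\alpha(A)=0$. Then $\bigcap\mathcal A\neq\emptyset$.*

*Proof* An ultrafilter containing $\mathcal A$ contains sets of arbitrarily small diameter. Hence it converges, and its limit belongs to every member of $\mathcal A$. □

If $Q$ is convex, a map $G:Q\rightrightarrows Q$ is a *KKM map* when $\operatorname{conv}A\subseteq\bigcup_{x\in A}G(x)$ for every finite $A\subseteq Q$.

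**Lemma 2** (Fan [14]) *Let $Q$ be a nonempty convex subset of a Hausdorff topological vector space. If $G:Q\rightrightarrows Q$ is a KKM map with compact values, then $\bigcap_{x\in Q}G(x)\ne\emptyset$.*

### 2.2 Relaxed monotonicity

Our proofs apply to more general relaxation terms than $\mu\|x-y\|^2$.

**Definition 1** A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)=o(s)$ as $s\to0$, which is either identically zero or positive on $(0,\infty)$. We set

$$\Omega(a)=2\int_0^\infty\frac{\omega(\min\{s,a\})}{s^2}\,ds,\qquad a\ge0.$$

We call $\omega$ a *Dini gauge* if $\int_0^1\omega(s)s^{-2}ds<\infty$.

For a Dini gauge, $\Omega$ is finite, continuous and nondecreasing, and $\Omega(0)=0$. If $\omega(s)=\mu s^p$ with $p>1$, then $\Omega(a)=\frac{2p}{p-1}\mu a^{p-1}$. In particular,

$$\omega(s)=\mu s^2\quad\text{gives}\quad\Omega(a)=4\mu a .$$

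For $x\in K$ and $A\subseteq K$ we put

$$F_\omega(x)=\{y\in K:f(x,y)\le\omega(\|x-y\|)\},\qquad M_\omega(A)=\bigcap_{x\in A}F_\omega(x),$$

with $M_\omega(\emptyset)=K$.

**Definition 2** The bifunction $f$ *satisfies* (H) with the gauge $\omega$ if the following conditions hold.

- **(H1)** *Relaxed quasimonotonicity.* If $f(x,y)>0$, then $f(y,x)\le\omega(\|x-y\|)$.
- **(H2)** *Upper sign property.* For each $x\in K$ there is $r>0$ such that, for $y\in K\cap B(x,r)$ and $z_s=(1-s)x+sy$,
$$f(z_s,x)\le\omega(\|z_s-x\|)\ \ \forall s\in(0,1)\quad\Rightarrow\quad f(x,y)\ge0 .$$
- **(H3)** *Sign preserving property.* If $f(x,y_1)=0$ and $f(x,y_2)<0$, then $f(x,(1-s)y_1+sy_2)<0$ for all $s\in(0,1)$.
- **(H4)** For each $x\in K$, the set $F_\omega(x)$ is closed and $\operatorname{lev}(f,x)$ is convex.

These conditions are inherited by closed convex subsets of $K$. The assumptions of [9, Theorem 5] are (H) with $\omega(s)=\mu s^2$, the reflexivity of $\mathbb X$, and the coercivity condition

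**(C)** if $\{x_n\}\subseteq K$ and $\|x_n\|\to\infty$, there are an index $n$ and $y\in K$ with $\|y\|<\|x_n\|$ and $f(x_n,y)\le0$.

The next lemma is [9, Theorems 2 and 3] for a general gauge. The argument for (b) originates in [3].

**Lemma 3** *Assume* (H).

(a) *Let $Q\subseteq K$ be convex and $x\in Q$. If $f(y,x)\le\omega(\|y-x\|)$ for all $y\in Q$ near $x$, then $x\in S(f,Q)$.*

(b) *If $S(f,K)=\emptyset$, then $M_\omega(K)=\emptyset$ and $F_\omega$ is a KKM map. Moreover, every nonempty compact convex set $P\subseteq K$ contains a point of $M_\omega(P)\cap S(f,P)$.*

*Proof* (a) Suppose that $f(x,y)<0$ for some $y\in Q$. By (H3), $f(x,z)<0$ for all $z\ne x$ on the segment $[x,y]$. For such $z$ close to $x$, (H2) gives $f(x,z)\ge0$, a contradiction.

(b) By (a), $M_\omega(K)\subseteq S(f,K)=\emptyset$. Suppose that $x\in\operatorname{conv}\{x_1,\dots,x_n\}$ belongs to none of the closed sets $F_\omega(x_i)$. Every $y\in K$ near $x$ then satisfies $f(x_i,y)>\omega(\|x_i-y\|)$ for all $i$. Thus $f(y,x_i)\le0$ by (H1), and $f(y,x)\le0$ by (H4). Now (a) gives $x\in S(f,K)$, which is impossible. So $F_\omega$ is a KKM map. For the last claim, apply Lemma 2 to $x\mapsto F_\omega(x)\cap P$ on $P$, and then use (a). □

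*Remark 1* Let $\mathbb X$ be an infinite-dimensional Hilbert space, $f(x,y)=\langle T(x),y-x\rangle$ and $\mu>0$. Suppose that $x$ is interior to $K$ and $T(x)\neq0$. Take an orthonormal sequence $\{e_n\}$ orthogonal to $T(x)$. For small $\varepsilon>0$, the points

$$x+\varepsilon T(x)+\sqrt{\varepsilon/\mu}\,\|T(x)\|\,e_n$$

belong to $F_\mu(x)$, whereas their weak limit does not. Hence weak closedness of all the sets $F_\mu(x)$ forces $T=0$ on the interior of $K$.

## 3 Approximate solutions and their localization

### 3.1 The definition

For $t\ge0$, the approximate solutions in the sense of Ekeland (see [5]) form the set

$$E_t(f,K)=\{x\in K:f(x,z)\ge-t\|z-x\|\ \ \forall z\in K\}.$$

This notion is suited to convex $f(x,\cdot)$. Under (H) alone, the size of a negative value $f(x,z)$ carries no information. We measure instead the cost of making that value nonnegative by mixing $z$ with another point.

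Let $g(x,\cdot)$ be the greatest lower semicontinuous convex function on $K$ which does not exceed $f(x,\cdot)^+$. Thus $0\le g\le f^+$. Regularizations of this type are studied in [10].

**Definition 3** For $x,z\in K$, let

$$\delta(x,z)=\inf\Big\{\lambda\,g(x,w):\ \lambda\ge0,\ w\in K,\ f\Big(x,\frac{z+\lambda w}{1+\lambda}\Big)\ge0\Big\},$$

with $\inf\emptyset=+\infty$. For $t\ge0$, the set of *$t$-approximate solutions* is

$$S_t=S_t(f,K)=\Big\{x\in K:\ \liminf_{y\to x}\delta(y,z)\le t\|z-x\|\ \ \forall z\in K\Big\}.$$

The lower limit is taken over $y\in K$, with $y=x$ allowed.

The lower limit is a lower semicontinuous function of $x$, so $S_t$ is closed. The sets $S_t$ increase with $t$. They contain $S(f,K)$, because $\delta(x,z)=0$ whenever $f(x,z)\ge0$.

**Lemma 4** *Let $f$ be convex and lower semicontinuous in its second variable and upper semicontinuous in its first. Then $S_t\subseteq E_t(f,K)$, and* (H2)–(H4) *hold for every gauge.*

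*Proof* Here $g=f^+$. If $(\lambda,w)$ is admissible in the definition of $\delta(y,z)$, convexity gives $0\le f(y,z)+\lambda g(y,w)$. Hence $\delta(y,z)\ge-f(y,z)$, and $\liminf_{y\to x}\delta(y,z)\ge-f(x,z)$. This proves the inclusion.

Conditions (H3) and (H4) are immediate. For (H2) we argue as in [9, Lemma 4]. We have $0\le(1-s)f(z_s,x)+sf(z_s,y)$, so the premise of (H2) implies $f(z_s,y)\ge-\omega(s\|y-x\|)/s$. Letting $s\to0$ gives $f(x,y)\ge0$. □

*Remark 2* The sets $S_t$ are also informative without convexity. Let $f=u/v$, where $u$ satisfies the assumptions of Lemma 4 and $0<v\le1$. Then $g\ge u^+$, and the same proof gives $S_t(f,K)\subseteq E_t(u,K)$.

### 3.2 The localization theorem

We first find, for a set of small diameter, one point which almost satisfies the Minty inequality against the whole set.

**Lemma 5** *Let $K$ be weakly compact, assume* (H), *and suppose that $S(f,K)=\emptyset$. For every nonempty $V\subseteq K$ there is $w\in\overline{\operatorname{conv}}\,V$ such that $g(y,w)\le\omega(\operatorname{diam}V)$ for all $y\in V$.*

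*Proof* The set $Q=\overline{\operatorname{conv}}\,V$ has the same diameter as $V$. For $y\in Q$, let

$$G(y)=\{w\in Q:g(y,w)\le\omega(\operatorname{diam}V)\}.$$

This set is closed and convex, hence weakly compact, and it contains $F_\omega(y)\cap Q$. By Lemma 3(b), $G$ is a KKM map. Lemma 2, applied in the weak topology, gives $w$. □

Solutions of finite-dimensional subproblems need not have a norm cluster point. We force them to have one by adding infinitely many convex constraints, and we use Lemma 5 to bound the error that each constraint causes.

**Theorem 1** *Let $K$ be weakly compact, assume* (H) *with a Dini gauge, and suppose that $S(f,K)=\emptyset$. Let $A\subseteq K$ be finite and $\theta>1$. Let $U_1,\dots,U_N$ be relatively open subsets of $K$, and let $d_i>\operatorname{diam}U_i$. Then there is $\bar x\in M_\omega(A)$ such that, for every $i$,*

$$\bar x\in U_i\quad\Rightarrow\quad\bar x\in S_{\theta^2\Omega(d_i)} .$$

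*Proof* We may assume that $A\neq\emptyset$. Fix $r_0>\operatorname{diam}K$, and put

$$r_j=r_0\theta^{-j},\qquad d_{ij}=\min\{d_i,2\theta r_{j-1}\}\qquad(j\ge1).$$

*Step 1: the constraints.* Starting from $K_0=K$ and $C_0=\operatorname{conv}A$, we construct closed convex sets $K_j$ and polytopes $C_j$ such that, for $j\ge1$,

$$C_{j-1}\subseteq C_j\subseteq K_j=\{x\in K_{j-1}:\operatorname{dist}(x,C_j)\le r_j\}, \tag{2}$$

and

$$\text{for each } i \text{ and each } y\in K_{j-1}\cap U_i \text{ there is } w\in C_j \text{ with } g(y,w)\le\omega(d_{ij}). \tag{3}$$

Suppose that $K_{j-1}$ and $C_{j-1}$ have been constructed. Since $K_{j-1}\subseteq C_{j-1}+B(0,r_{j-1})$, we have $\alpha(K_{j-1})\le2r_{j-1}$. Therefore each $K_{j-1}\cap U_i$ is a finite union of sets of diameter at most $d_{ij}$. To each nonempty one, Lemma 5 assigns a point of $K_{j-1}$. Let $C_j$ be the convex hull of $C_{j-1}$ and of these finitely many points. Then $C_j\subseteq K_{j-1}$ and (3) holds. Defining $K_j$ by the equality in (2) completes the induction.

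*Step 2: finite-dimensional problems.* For $k\ge1$ and a finite set $Z\subseteq K$, let

$$P=K_k\cap\operatorname{conv}(C_k\cup Z).$$

This set is compact and convex and contains $A$. By Lemma 3(b), there is a point $y=y_{k,Z}\in M_\omega(A)\cap S(f,P)$. We claim that

$$y\in U_i,\ z\in Z\quad\Rightarrow\quad\delta(y,z)\le\theta^2\Omega(d_i)\|z-y\|. \tag{4}$$

Put $h=\|z-y\|$. We may assume that $h>0$, since $\delta(y,y)=0$. As $y\in K_k$, property (3) gives points $w_j\in C_j$ with $g(y,w_j)\le\omega(d_{ij})$ for $1\le j\le k$. Define $\sigma_0=0$ and

$$\sigma_j=\frac h{r_j},\qquad\lambda_j=\sigma_j-\sigma_{j-1}>0,\qquad z_j=\frac{z+\lambda_1w_1+\dots+\lambda_jw_j}{1+\sigma_j}\in K .$$

We check that $z_k\in P$. Fix $j\in\{1,\dots,k\}$. Since $y\in K_j$, we have $\operatorname{dist}(z,C_j)\le r_j+h$. Moreover $w_1,\dots,w_j\in C_j$, so the convexity of the distance function gives

$$\operatorname{dist}(z_j,C_j)\le\frac{r_j+h}{1+h/r_j}=r_j .$$

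For $l>j$ we have $w_l\in C_l\subseteq K_j$, and hence $\operatorname{dist}(w_l,C_j)\le r_j$. The point $z_k$ is a convex combination of $z_j,w_{j+1},\dots,w_k$, so $\operatorname{dist}(z_k,C_j)\le r_j$. This holds for every $j\le k$, which means that $z_k\in K_k$. Clearly $z_k\in\operatorname{conv}(C_k\cup Z)$, and thus $z_k\in P$.

It follows that $f(y,z_k)\ge0$. In Definition 3, take $\lambda=\sigma_k$ and $w=\sigma_k^{-1}\sum_j\lambda_jw_j$. By the convexity of $g(y,\cdot)$,

$$\delta(y,z)\le\sum_{j=1}^k\lambda_j\,\omega(d_{ij}).$$

Let $I_1=(r_1,\infty)$ and $I_j=(r_j,r_{j-1})$ for $j\ge2$. These intervals are disjoint, $\lambda_j=h\int_{I_j}r^{-2}dr$, and $d_{ij}\le\min\{d_i,2\theta^2r\}$ for $r\in I_j$. Consequently

$$\delta(y,z)\le h\int_0^\infty\frac{\omega(\min\{d_i,2\theta^2r\})}{r^2}\,dr=\theta^2\Omega(d_i)\,h,$$

which is (4).

*Step 3: the limit.* Let $Y_{k,Z}$ be the closure of $\{y_{k',Z'}:k'\ge k,\ Z'\supseteq Z\}$. These nonempty closed sets are directed downwards. They satisfy $Y_{k,Z}\subseteq K_k\cap M_\omega(A)$, so $\alpha(Y_{k,Z})\le2r_k$. By Lemma 1 they have a common point $\bar x\in M_\omega(A)$.

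Suppose that $\bar x\in U_i$, and let $z\in K$. Since $\bar x\in Y_{1,\{z\}}$, it is the limit of a sequence of points $y_{k,Z}$ with $z\in Z$. These points eventually lie in $U_i$. By (4),

$$\liminf_{y\to\bar x}\delta(y,z)\le\theta^2\Omega(d_i)\|z-\bar x\| .$$

As $z$ is arbitrary, $\bar x\in S_{\theta^2\Omega(d_i)}$. □

## 4 Existence results

For bounded $K$ and $t>0$, define

$$\beta(t)=\inf\{\alpha(S_t\cap M_\omega(A)):A\subseteq K\text{ finite}\}\le\alpha(S_t).$$

Our main result uses the condition

**(D)** there is $q\in(0,1)$ such that $\Omega(\beta(t))\le qt$ for all $t>0$.

For $\omega(s)=\mu s^2$, the hypothesis of (1) implies (D).

**Theorem 2** *Let $K$ be weakly compact, and let $f$ satisfy* (H) *with a Dini gauge. If* (D) *holds, then $S(f,K)$ is nonempty.*

*Proof* Suppose that $S(f,K)=\emptyset$. By Lemma 3(b), $F_\omega$ is a KKM map and $M_\omega(K)=\emptyset$. If $\omega\equiv0$, the sets $F_\omega(x)=\operatorname{lev}(f,x)$ are closed and convex, hence weakly compact, and this contradicts Lemma 2. So $\omega$ and $\Omega$ are positive on $(0,\infty)$, and (D) implies that $\beta(t)\to0$ as $t\to0$.

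Consider the closed sets $S_t\cap M_\omega(A)$, with $t>0$ and $A$ finite. They are directed downwards, and the infimum of their measures of noncompactness is zero. Their intersection lies in $M_\omega(K)=\emptyset$. By Lemma 1 one of them is empty, say

$$S_\tau\cap M_\omega(A_0)=\emptyset. \tag{5}$$

Choose $\rho\in(1,1/q)$, put $t_l=\tau\rho^l$, and take $m\ge1$ with $t_m>\Omega(\alpha(K))$. For $0\le l<m$ we have $\Omega(\beta(t_{l+1}))\le q\rho t_l<t_l$. Since $\Omega$ is continuous, there is a single finite set $A$, with $A_0\subseteq A\subseteq K$, such that

$$\Omega\big(\alpha(S_{t_{l+1}}\cap M_\omega(A))\big)<t_l,\qquad0\le l<m .$$

By (5), $M_\omega(A)$ is the union of the sets

$$W_l=(S_{t_{l+1}}\setminus S_{t_l})\cap M_\omega(A)\quad(0\le l<m),\qquad W_m=M_\omega(A)\setminus S_{t_m}.$$

For every $l\le m$ we have $W_l\cap S_{t_l}=\emptyset$ and $\Omega(\alpha(W_l))<t_l$. Choose numbers $a_l>\alpha(W_l)$ and $\theta>1$ such that $\theta^2\Omega(a_l)<t_l$ for all $l$.

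Cover each $W_l$ by finitely many relatively open subsets of $K$ of diameter less than $a_l$. Apply Theorem 1 to all these open sets, using the bound $a_l$ for those which cover $W_l$. The resulting point $\bar x\in M_\omega(A)$ belongs to some $W_l$, and hence to one of the corresponding open sets. Therefore $\bar x\in S_{\theta^2\Omega(a_l)}\subseteq S_{t_l}$, contrary to $W_l\cap S_{t_l}=\emptyset$. □

When (D) is dropped, a quantitative conclusion remains.

**Corollary 1** *Let $K$ be weakly compact, and let $f$ satisfy* (H) *with a Dini gauge. Then $S_t\ne\emptyset$ for every $t>\Omega(\alpha(K))$.*

*Proof* Suppose that $S_{t_0}=\emptyset$ for some $t_0>\Omega(\alpha(K))$. Then $\beta(t)=0$ for $t\le t_0$, and $\beta(t)\le\alpha(K)$ for all $t$. Thus (D) holds with any $q\in(\Omega(\alpha(K))/t_0,1)$. Theorem 2 gives $\emptyset\ne S(f,K)\subseteq S_{t_0}$, a contradiction. □

We turn to unbounded sets. The passage from a truncation to the whole set follows [6, 9].

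**Theorem 3** *Let $f$ satisfy* (H) *with a Dini gauge. Suppose that, for some $R>0$,*

(i) *the set $K^R=K\cap B(0,R)$ is nonempty and weakly compact;*

(ii) *for every $x\in K$ with $\|x\|=R$ there is $y\in K$ with $\|y\|<R$ and $f(x,y)\le0$;*

(iii) *condition* (D) *holds for the restriction of $f$ to $K^R\times K^R$.*

*Then $S(f,K)$ is nonempty.*

*Proof* By Theorem 2 there is $x\in S(f,K^R)$. There is also $y\in K$ with $\|y\|<R$ and $f(x,y)=0$. Indeed, take $y=x$ if $\|x\|<R$, and otherwise use (ii) together with $x\in S(f,K^R)$. If $f(x,z)<0$ for some $z\in K$, then (H3) gives $f(x,(1-s)y+sz)<0$ for all $s\in(0,1)$. For small $s$ this point belongs to $K^R$, a contradiction. □

*Remark 3* Under the assumptions of [9, Theorem 5], conditions (i) and (ii) hold for all large $R$. Indeed, points violating (ii) for radii $R_n\to\infty$ would violate (C). Condition (iii) is automatic if $\mu=0$ or $K^R$ is compact.

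The version with weakly closed sets $F_\mu(x)$ is covered as well. If the truncated problem has no solution, Lemma 3(b) and weak compactness give a finite set $A\subseteq K^R$ with $M_\omega(A)\cap K^R=\emptyset$. Then $\beta\equiv0$ on the truncation, and Theorem 2 yields a contradiction.

By Lemma 4, in the convex case the results can be stated without the function $\delta$.

**Corollary 2** *Let $K$ be weakly compact. Let $f$ be convex and lower semicontinuous in its second variable, upper semicontinuous in its first, and satisfy* (H1) *with a Dini gauge. Then $E_t(f,K)\neq\emptyset$ for every $t>\Omega(\alpha(K))$. If moreover $\Omega(\alpha(E_t(f,K)))\le qt$ for some $q<1$ and all $t>0$, then $S(f,K)\neq\emptyset$.*

We give two applications to variational inequalities. Existence on small Hilbert balls was studied for smooth operators by Ricceri [20].

**Corollary 3** *Let $\mathbb X$ be reflexive, $K=B(0,R)$ and $\mu>0$. Let $T:K\to\mathbb X^*$ be norm-to-weak continuous, and suppose that $f(x,y)=\langle T(x),y-x\rangle$ is relaxed $\mu$-quasimonotone. Put $m=\inf_K\|T\|$.*

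(a) *If $\langle T(x),x\rangle\ge0$ whenever $\|x\|=R$, then $m\le16\mu R$. If in addition $\alpha(\{x\in K:\|T(x)\|\le t\})\le\kappa t$ for all $t>0$, where $8\mu\kappa<1$, then $T$ has a zero.*

(b) *If $\mathbb X$ is a Hilbert space and $m>18\mu R$, then $S(f,K)\ne\emptyset$.*

*Proof* Corollary 2 applies with $\Omega(a)=4\mu a$, and $\alpha(K)\le2R$. Write $E_t=E_t(f,K)$.

(a) Let $x\in E_t$ and $\|v\|=1$. For small $\varepsilon>0$, test with $x+\varepsilon v$ if $\|x\|<R$, and with $x+\varepsilon(v-x/R)$ if $\|x\|=R$. In both cases $\langle T(x),v\rangle\ge-2t$. Hence $\|T\|\le2t$ on $E_t$ for every $t\ge0$, and both claims follow.

(b) Choose $q\in(0,1)$ with $m\ge2\mu R+16\mu R/q$. If $t\ge8\mu R/q$, then $4\mu\,\alpha(E_t)\le qt$.

Let $t<8\mu R/q$. Each $x\in E_t$ minimizes $y\mapsto\langle T(x),y\rangle+t\|y-x\|$ on $K$. Therefore

$$\|T(x)+\lambda x\|\le t\quad\text{for some }\lambda\ge0,\text{ with }\lambda=0\text{ if }\|x\|<R. \tag{6}$$

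Since $t<m$, we get $\|x\|=R$ and $\lambda\ge(m-t)/R\ge2\mu+8\mu/q$. For $x,y\in E_t$ we have $2\langle x,x-y\rangle=\|x-y\|^2$, so

$$f(x,y)\ge(\mu+4\mu/q)\|x-y\|^2-t\|x-y\|,$$

and the same bound holds for $f(y,x)$. By (H1), one of these two values is at most $\mu\|x-y\|^2$. Hence $4\mu\|x-y\|\le qt$, and again $4\mu\,\alpha(E_t)\le qt$. □

## 5 Sharpness of the results

Lin and Sternfeld [19] proved that every convex subset of a normed space which is not totally bounded admits a Lipschitz self-map $\Phi$ with $\inf_\xi\|\Phi(\xi)-\xi\|>0$. We apply this result to one fixed set and transfer the resulting map to an arbitrary $K$. This makes the constant below universal.

**Theorem 4** *There is a universal constant $c>0$ with the following properties.*

(a) *Let $K$ be weakly compact but not compact, and let $\mu>0$. There is a continuous equilibrium bifunction $f$ on $\mathbb X\times\mathbb X$, convex in its second variable, such that*

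$$f(x,y)+f(y,x)\le\mu\|x-y\|^2\qquad\forall x,y\in\mathbb X,$$

*and for each $x\in\mathbb X$ there is $y\in K\setminus\{x\}$ with*

$$f(x,y)\le-4c\mu\,\alpha(K)\|y-x\| .$$

*Moreover, there is $x_0\in K$ such that $f(x,x_0)\le0$ whenever $\|x\|$ is large.*

(b) *Let $\omega$ be a gauge such that $u\mapsto\omega(\sqrt u)$ is concave. Let $a>0$ and $0<t<c\,\Omega(a)$, where $\Omega(a)=\infty$ is allowed. There are a reflexive space, a closed convex subset $K$ with $\operatorname{diam}K\le a$, and a continuous equilibrium bifunction $f$, convex in its second variable and satisfying* (H), *such that $E_t(f,K)=\emptyset$.*

*Proof* (a) The convex set $\Delta=\{\xi\in c_0:\xi_n\ge0,\ \sum_n\xi_n\le1\}$ is not totally bounded. By [19], we can fix a map $\Phi:\Delta\to\Delta$ and constants $L>0$ and $\gamma\in(0,1/2]$ such that $\Psi=\Phi-I$ is $L$-Lipschitz in the supremum norm and $\|\Psi(\xi)\|_\infty\ge2\gamma$ on $\Delta$. Note that $\sum_n|\Psi_n(\xi)|\le2$.

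The set $K$ contains a sequence whose mutual distances exceed $\alpha(K)/3$. A subsequence converges weakly to some $x_0\in K$, and all but at most one of its terms are at distance greater than $b=\alpha(K)/6$ from $x_0$. By convexity, $K$ contains points $x_0+bu_n$, where $\{u_n\}$ is normalized and weakly null. By the Bessaga–Pełczyński selection principle [2, Sect. 1.5], we may assume that $\{u_n\}$ is basic with basis constant at most $2$. Its coordinate functionals then extend to functionals $u_n^*\in\mathbb X^*$ of norm at most $4$.

Put $D=\{\sum_n\xi_nu_n:\xi\in\Delta\}$, so that $D\subseteq B(0,1)$ and $x_0+bD\subseteq K$. The set $\Delta$ is weak* compact in $\ell^1$ and $\{u_n\}$ is weakly null. Hence the convex set $D$ is weakly compact. In particular, the distance $d(x)=\operatorname{dist}(x,D)$ is attained for every $x$.

The functions $v_n(\sum_j\xi_ju_j)=\Psi_n(\xi)$ are $4L$-Lipschitz on $D$. Extend each of them to $\mathbb X$ with the same Lipschitz constant, and define

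$$p_n(x)=\operatorname{sign}(v_n(x))\,\big(|v_n(x)|-\gamma-4Ld(x)\big)^+,\qquad T(x)=-\sum_np_n(x)u_n^* .$$

If $x'$ is a point of $D$ nearest to $x$, then $|p_n(x)|\le(|v_n(x')|-\gamma)^+$. Thus at most $2/\gamma$ of the numbers $p_n(x)$ are nonzero, and $\|T(x)\|\le8$. Each $p_n$ is $8L$-Lipschitz, so $T$ is Lipschitz with constant $\Lambda=128L/\gamma$. Set

$$f_0(x,y)=\langle T(x),y-x\rangle+(2\Lambda+9)\big(d(y)-d(x)\big).$$

This bifunction is continuous and convex in $y$, and $f_0(x,y)+f_0(y,x)\le\Lambda\|x-y\|^2$. Since $d(x)\ge\|x\|-1$, we also have $f_0(x,0)\le0$ for $\|x\|\ge9$.

Given $x$, write $x'=\sum_n\xi_nu_n$ and take $y=\sum_n\Phi_n(\xi)u_n\in D$. Then $\|y-x'\|\le2$ and

$$\langle T(x'),y-x'\rangle=-\sum_n(|\Psi_n(\xi)|-\gamma)^+|\Psi_n(\xi)|\le-2\gamma^2 .$$

Consequently

$$\begin{aligned}f_0(x,y)&=\langle T(x'),y-x'\rangle+\langle T(x)-T(x'),y-x'\rangle+\langle T(x),x'-x\rangle-(2\Lambda+9)d(x)\\&\le-2\gamma^2-d(x)\le-\gamma^2\|y-x\|,\end{aligned}$$

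where the last step uses $\|y-x\|\le2+d(x)$. In particular $f_0(x,y)<0$, so $y\ne x$. The bifunction

$$f(x,y)=\frac{\mu b^2}{\Lambda}\,f_0\Big(\frac{x-x_0}b,\frac{y-x_0}b\Big)$$

has the required properties with $c=\gamma^2/(24\Lambda)$.

(b) Let $\varphi_N$ be the piecewise affine interpolant of $u\mapsto\omega(\sqrt u)$ at the nodes $ka^2/N$, $0\le k\le N$, extended as a constant beyond $a^2$. By concavity and monotonicity,

$$\varphi_N(s^2)=\sum_{k=1}^N\mu_k\min\{s,a_k\}^2\le\omega(\min\{s,a\}),$$

where $a_k=a\sqrt{k/N}$ and $\mu_k\ge0$. The left side converges pointwise to the right side, and

$$2\int_0^\infty\varphi_N(s^2)s^{-2}ds=4\sum_k\mu_ka_k .$$

By Fatou's lemma we can fix $N$ with $4c\sum_k\mu_ka_k>t$. Discard the indices with $\mu_k=0$.

Let $Q_k\subseteq\ell^2$ be the closed convex hull of $\{a_ke_n/\sqrt2:n\in\mathbb N\}$, where $\{e_n\}$ is the standard basis. Then $\operatorname{diam}Q_k=\alpha(Q_k)=a_k$. Let $f_k$ be given by (a) for $Q_k$ and $\mu_k$. In the finite product of copies of $\ell^2$, with the maximum norm, put

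$$K=\prod_kQ_k,\qquad f(x,y)=\sum_kf_k(x_k,y_k).$$

For $x,y\in K$ we have $f(x,y)+f(y,x)\le\varphi_N(\|x-y\|^2)\le\omega(\|x-y\|)$. This gives (H1), and Lemma 4 gives the rest of (H).

Given $x\in K$, choose each $y_k$ as in (a). By convexity, we may move $y_k$ towards $x_k$ without losing the inequality in (a). So we may assume that all the distances $\|y_k-x_k\|$ are equal and positive. Then

$$f(x,y)\le-4c\sum_k\mu_ka_k\,\|y-x\|<-t\|y-x\|,$$

and hence $x\notin E_t(f,K)$. □

Part (a) determines exactly when the theorem of Castellani and Giuli needs no further assumption.

**Corollary 4** *Let $\mathbb X$ be reflexive and $\mu\ge0$. The following are equivalent.*

(i) *$S(f,K)\ne\emptyset$ for every $f$ satisfying* (C) *and* (H) *with $\omega(s)=\mu s^2$.*

(ii) *Either $\mu=0$ or every bounded closed subset of $K$ is compact.*

*Proof* Theorem 3 and Remark 3 show that (ii) implies (i). If (ii) fails, apply Theorem 4(a) to a noncompact truncation of $K$, and restrict the resulting bifunction to $K\times K$. It satisfies (C), and it satisfies (H) by Lemma 4. However, $S(f,K)=\emptyset$. □

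In Theorem 4(a), the sets $S_t\subseteq E_t(f,K)$ are empty for $t<4c\mu\,\alpha(K)$. Thus the bound $4\mu\,\alpha(K)$ in Corollary 1 has the right order for every weakly compact convex set. The same bifunction satisfies the inequality in (D) with $q=1/c$, although it has no solution. So the constant $4$ in (1) can be lowered by at most a universal factor, and it is not enough to require (D) for small $t$. We have not determined the best constant.

For the gauges in Theorem 4(b), which include $\mu s^p$ with $1<p\le2$, the function $\Omega$ is likewise optimal up to a universal factor. If such a gauge fails the Dini condition, Corollary 1 has no analogue with a finite bound valid in all reflexive spaces.

We close with a comparison. The results of [8, 10, 11, 13] allow features not treated here, such as nonconvex sets or asymptotic conditions, and Theorem 3 does not contain them. Conversely, the following elementary example satisfies (D) but not the Minty-type or weak continuity assumptions used in those papers.

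*Example 1* Let $K$ be the unit ball of $\ell^2$, and let $J$ be a linear isometry with $\langle Jx,x\rangle=0$ for all $x$. Take $T=mJ-I$ with $m>8$, and $f(x,y)=\langle T(x),y-x\rangle$. Then $f(x,y)+f(y,x)=\|x-y\|^2$, so (H) holds with $\omega(s)=s^2$. Since $\|T(x)+\lambda x\|\ge m\|x\|$ for all $\lambda$, the optimality condition (6) gives $E_t(f,K)\subseteq B(0,t/m)$. Hence (D) holds with $q=8/m$. On the other hand:

- By Remark 1, the sets $F_\mu(x)$ are not all weakly closed, for any $\mu>0$.
- We have $f(y,x)+f(-y,x)=2\|y\|^2$. So $f$ is not quasimonotone, it has no Minty solution, and it lacks the finite intersection property of [11].
- We have $\langle T(e_n),e_n\rangle=-1$ and $T(0)=0$, while $e_n$ converges weakly to $0$. So $T$ is not pseudomonotone in the sense of Brézis.
- A small $x\neq0$ is not a solution, but $f(x+e_n/2,y)\to f(x,y)+1/4>0$ for every $y\in K$. So $f$ is not transfer upper semicontinuous for the weak topology in the sense of [13].
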